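\documentclass[a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OP}{\mathcal{O}_{\mathbb{P}}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
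\newcommand{\uo}{\overline{\omega}}
\newcommand{\lo}{\underline{\omega}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\osc}{osc}

\title{Estimating the drift of a rank-deficient It\^o semi-martingale\\ on a fixed time interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The drift of an It\^o semi-martingale with non-degenerate spot covariance matrix cannot be estimated on a fixed time interval. We show that a rank deficiency can make the entire drift vector estimable, including its components along the Brownian noise. Let the unknown kernel of the spot covariance matrix be a smooth function of an unobserved path of roughness $\gamma$, and let the drift be adapted and $\beta$-H\"older. If $\beta\le\gamma$, no direction outside the kernel is estimable. If $\beta>\gamma$, the drift in a direction which first appears in the $j$th osculating space of the kernel can be estimated from $n$ observations at the rate $n^{-2\beta\gamma/(2\beta q^j+1)}$, where $q=\beta/(\beta-\gamma)$. The estimator is built from re-centred realised covariance matrices and requires neither the rank, nor the kernel, nor $j$. Under a non-degeneracy condition the rate is minimax optimal, even if the covariance function is known. For a Lipschitz drift and a kernel driven by Brownian motion, the successive rates are $n^{-1/3},n^{-1/5},n^{-1/9},n^{-1/17},\dots$
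\end{abstract}

\noindent{\small\textbf{MSC2020 subject classifications:} 62G05, 62C20, 62M09, 60H10.\\
\textbf{Keywords:} drift estimation, rank deficiency, high-frequency observations, minimax rate, H\"older roughness, Norris lemma}

\section{Introduction}

We ask what high-frequency data reveal about the drift of a process whose spot covariance matrix is singular. Let
\begin{equation}\label{eq:model}
\mathrm{d}X(t)=b(t)\dd t+\sigma(t)\dd W(t),\qquad t\in[0,1],\qquad X(0)=0,
\end{equation}
take values in $\R^d$ and be observed at the times $i/n$, $i=0,\dots,n$. The matrix $\Sigma(t):=\sigma(t)\sigma(t)^\top$ is unknown and has rank $r<d$. Given $t_0\in(0,1)$ and a unit vector $e\in\R^d$, our target is
\[
\theta:=\langle e,b(t_0)\rangle .
\]

\noindent\textbf{Motivation and comparison to the literature.}
Tests for the rank of $\Sigma$ have been developed by \citet{JP13} and \citet{RW23}, among others. \citet{St26} adds an adapted H\"older drift to the framework of the latter paper. There the drift is a nuisance parameter, assumed for convenience to be at least as smooth as $\Sigma$, and it is removed by re-centring the local covariance estimator. In the simulations of that paper, the smallest eigenvalue of the uncentred estimator reacts strongly to the drift. Under the null hypothesis of a rank deficiency, the data must therefore carry information on $b$. We determine how much, and find that the comparison of the two smoothness indices is decisive.

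For uniformly positive definite $\Sigma$, Girsanov's theorem excludes consistent estimation of a bounded drift on a fixed interval; see \citet{Me80} for the consequences in finance and \citet{COR22} for the exception of exploding drifts. Inference for degenerate diffusions, as in \citet{DS19} and \citet{GY20}, treats parametric models over long horizons in which the noiseless coordinates are fixed and known. We are not aware of earlier convergence rates for the drift when the kernel of $\Sigma$ is unknown and moves.

Our results rest on the fact that a smooth function cannot cancel a rough one. In Malliavin calculus this is expressed by the lemma of \citet{No86} and its descendants. \citet[Section~7]{HM11} show that a polynomial in Brownian motion with non-adapted Lipschitz coefficients can only be small if all its coefficients are small. \citet[Definition~3 and Proposition~1]{HP13} introduce H\"older roughness and prove an interpolation inequality, of which we use an averaged version. Iterating such inequalities loses a fixed power at every step. Our lower bound shows that this loss is necessary in the present problem. In spatial statistics, \citet{DaSt25} use differences in roughness to decide when a constant regression slope is consistently estimable under confounding. Their rough covariate is observed, whereas ours is hidden in the volatility and multiplies time-varying coefficients.

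\medskip\noindent\textbf{Model.}
The projection onto $\ker\Sigma(t)$ has the form $P(t)=\Pi(Y(t))$. Here $\Pi$ is an unknown smooth map, and $Y$ is an unobserved path whose oscillation over an interval of length $h$ is of order $h^\gamma$. The drift is adapted and $\beta$-H\"older in the fourth moment. Thus $\beta$ and $\gamma$ play the roles of $\beta_b$ and $\beta_\Sigma$ in \citet{St26}. The volatility is deterministic or, more generally, independent of $W$, so that $Y$ may be a fractional Brownian motion. The non-zero eigenvalues of $\Sigma$ need no regularity in time.

\medskip\noindent\textbf{Estimator construction.}
We cut a window around $t_0$ into blocks with a bounded number of increments. In each block, all increments but the last enter the re-centred covariance estimator of \citet{St26}, after a small random perturbation in the spirit of \citet{JP13}. The last increments are then combined linearly. As in \citet{Do94}, the weights balance a worst-case bias against the variance, which here has to be estimated.

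\medskip\noindent\textbf{Estimation problem and statistical insight.}
For a heuristic picture let $d=2$ and $\sigma=(-Y,1)^\top$. Then
\[
\mathrm{d}X_1+Y\dd X_2=(b_1+Yb_2)\dd t .
\]
A few consecutive increments determine $Y$ up to an error $n^{-\gamma}$. In effect, we observe $b_1+Yb_2$ in white noise of level $n^{-\gamma}$. Suppose that $b_2$ has size $\rho$. Over a time $h$ the term $Yb_2$ fluctuates by $\rho h^\gamma$, and changes in $b$ can absorb at most $h^\beta$ of this. For $\beta>\gamma$, optimising over $h$ leaves a visible trace of size $\rho^q$, where $q:=\beta/(\beta-\gamma)$. If the kernel is spanned by $(1,Y,\dots,Y^j)^\top$, the last coordinate of $b$ is reached after $j$ such steps and leaves a trace $\rho^{q^j}$. A drift of size $\rho$ persists for a time $\rho^{1/\beta}$. Solving $\rho^{q^j+1/(2\beta)}=n^{-\gamma}$ suggests the window length and the rate
\begin{equation}\label{eq:rate}
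H_{n,j}:=n^{-2\gamma/(2\beta q^j+1)},\qquad v_{n,j}:=H_{n,j}^\beta=n^{-2\beta\gamma/(2\beta q^j+1)} .
\end{equation}

\noindent\textbf{Main contributions.}
The derivatives of $\Pi$ define subspaces $\ker\Sigma(t_0)=E_0\subseteq E_1\subseteq\cdots$ of $\R^d$. For $\beta>\gamma$ and $e\in E_j$, Theorem~\ref{thm:upper} attains the rate $v_{n,j}$ without knowledge of $\Sigma$. Theorem~\ref{thm:lower} shows that no estimator is faster for $e\notin E_{j-1}$. This lower bound holds for each individual volatility model satisfying a non-degeneracy condition, and even if $\Sigma$ is revealed. There is no logarithmic gap between the two bounds. Theorem~\ref{thm:impossible} shows that consistent estimation fails outside $\bigcup_jE_j$, and already outside $E_0$ if $\beta\le\gamma$. We do not treat leverage, observation noise or adaptation to $\beta$ and $\gamma$.

\medskip\noindent\textbf{Organisation of the paper.}
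Subsection~\ref{sec:par} lists the assumptions, and Subsection~\ref{sec:est} defines the estimator and bounds its error. The rates are derived in Subsection~\ref{sec:pop} and shown to be optimal in Subsection~\ref{sec:low}. Section~\ref{sec:ex} contains examples. The technical proofs are collected in the Appendix.

\paragraph*{Notation.}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, $x^{\otimes2}:=xx^\top$, and $\preccurlyeq$ for the Loewner order. For an interval $I$, set $\avg_If:=|I|^{-1}\int_If(s)\dd s$ and $\osc_If:=\sup_{s,t\in I}\|f(s)-f(t)\|$. The $\beta$-H\"older seminorm is $[f]_\beta$. Constants $c,C>0$, and those implicit in $\lesssim$ and $\sim$, are non-random and may change from line to line. They may depend on $j$, $e$ and the quantities in the assumptions, but not on $n$ or $b$. A family of non-negative random variables is called \emph{tame} if each moment is bounded uniformly over the family. Finite sums, products and positive powers of tame families are tame. We write $U_n=\OP(V_n)$ if $\lim_{x\to\infty}\limsup_n\sup_b\PP(|U_n|>xV_n)=0$, with $b$ ranging over the drift class below. Throughout,
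\[
\eps:=n^{-\gamma}.
\]

\section{The estimation problem}

We work with \eqref{eq:model} on a filtered probability space $(\Omega,\F,(\F_t),\PP)$, where $W$ is an $(\F_t)$-Brownian motion of any dimension. The whole path of $\sigma$ is $\F_0$-measurable. Given $\F_0$, the increments of $\int\sigma\dd W$ are therefore independent and Gaussian.

\subsection{The parameter space}\label{sec:par}

\begin{assum}\label{ass:drift}
For some $\beta\in(0,1]$ and $L>0$, the drift belongs to the class $\mathcal{B}$ of progressively measurable processes with
\[
\E[\|b(t)\|^4]^{1/4}\le L,\qquad \E[\|b(t)-b(s)\|^4]^{1/4}\le L|t-s|^\beta,\qquad s,t\in[0,1].
\]
\end{assum}

\begin{assum}\label{ass:kernel}
There are constants $0<\underline\lambda\le\overline\lambda$ such that
\[
\underline\lambda\,(\Id-P(t))\preccurlyeq\Sigma(t)\preccurlyeq\overline\lambda\,(\Id-P(t)),\qquad P(t):=\Pi(Y(t)),\qquad t\in[0,1].
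\]
The map $\Pi:\R^p\to\R^{d\times d}$ has bounded derivatives of all orders, and its values are orthogonal projections of rank $d-r\ge1$. The $\R^p$-valued path $Y$ is continuous and $\F_0$-measurable, and $y_0:=Y(t_0)$ is non-random.
\end{assum}

\begin{assum}\label{ass:rough}
For some $\gamma\in(0,1)$ and intervals $I\subseteq[0,1]$, put
\[
\uo_I:=|I|^{-\gamma}\osc_IY,\qquad \lo_I:=|I|^{-\gamma}\inf_{\|z\|=1}\osc_I\langle z,Y\rangle .
\]
The families $(\uo_I)_I$ and $(\lo_I^{-1})_I$ are tame.
\end{assum}

These three assumptions are in force throughout. The last one is a moment version of H\"older roughness. It holds for Weierstrass functions and for fractional Brownian motion, see Example~\ref{ex:paths}.

\begin{definition}
For $j\in\N_0$ and $y\in\R^p$, the $j$th \emph{osculating space} of the kernel and the associated seminorm are
\[
E_j(y):=\sum_{|\alpha|\le j}\ran\partial^\alpha\Pi(y),\qquad |x|_{j,y}:=\sum_{|\alpha|\le j}\|\partial^\alpha\Pi(y)x\|,\quad x\in\R^d .
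\]
We set $E_j:=E_j(y_0)$ and $E_{-1}:=\{0\}$. The \emph{depth} of $e$ is $\inf\{j:e\in E_j\}\in\N_0\cup\{\infty\}$. The point $y_0$ is \emph{regular} if each function $\dim E_j(\cdot)$ is constant near $y_0$.
\end{definition}

\begin{remark}\label{rem:flag}\leavevmode
\begin{enumerate}
\item[(a)] The matrices $\partial^\alpha\Pi$ are symmetric, so $|\cdot|_{j,y_0}$ vanishes exactly on $E_j^\perp$. Hence
\begin{equation}\label{eq:eEj}
e\in E_j\quad\Longrightarrow\quad|\langle e,x\rangle|\lesssim|x|_{j,y_0}\ \text{ for all }x\in\R^d .
\end{equation}
\item[(b)] By lower semi-continuity of the rank, the dimensions of $E_0(\cdot),\dots,E_{r+1}(\cdot)$ are locally constant on an open dense set. They lie between $d-r$ and $d$, so two consecutive ones coincide. By Lemma~\ref{lem:flag}, the spaces are locally constant from that index on. Thus the regular points form an open dense set, and at a regular point every finite depth is at most $r$.
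\end{enumerate}
\end{remark}

\subsection{General results for the estimator}\label{sec:est}

In this subsection and the next, let $\beta>\gamma$ and fix $j\in\N_0$. Put $m:=10d$ and $\tau:=(m+1)/n$. For $i=0,\dots,j$, let $h_i$ be the smallest of the numbers $2^l\tau$, $l\in\N_0$, which is at least $H_{n,j}^{q^{j-i}}$. Since $H_{n,j}^{q^j}\ge n^{-\gamma/\beta}\ge n^{-1}$, we have $h_i\sim H_{n,j}^{q^{j-i}}$. Consequently $h_0\le\dots\le h_j$ and
\begin{equation}\label{eq:scales}
h_j^\beta\sim v_{n,j},\qquad h_i^{\beta-\gamma}\sim h_{i+1}^\beta\quad(i<j),\qquad h_0^\beta\sim\eps h_j^{-1/2}.
\end{equation}
The window $J$ is the interval of length $h_j$ starting at $\lfloor nt_0\rfloor/n$. It contains $t_0$, and it lies in $[0,1]$ for large $n$. For functions on $J$ we write $\|u\|_s:=(\avg_J\|u\|^s)^{1/s}$ and $(w,u):=\avg_J\langle w,u\rangle$. Let $\A_i$ replace a function by its averages over the cells of the partition of $J$ into intervals of length $h_i$. Smoothness is measured by the norm
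\[
N(u):=\|u\|_2+\sum_{i=0}^jh_i^{-\beta}\|u-\A_iu\|_2 .
\]

Divide $J$ into $K:=h_j/\tau$ blocks $I_k$ of length $\tau$. Block $I_k$ consists of the sampling intervals $I_{1k},\dots,I_{m+1,k}$, with increments $\Delta X_{ik}$. Let $G_{ik}$ be i.i.d.\ standard Gaussian vectors in $\R^d$, independent of $\F_1$, and set
\begin{equation}\label{eq:Sigmahat}
Z_{ik}:=\sqrt n\,\Delta X_{ik}+\eps G_{ik},\qquad
\hat\Sigma_k:=\frac1m\sum_{i=1}^m\bigg(Z_{ik}-\frac1m\sum_{l=1}^mZ_{lk}\bigg)^{\otimes2}.
\end{equation}
Without the perturbation, this is the re-centred estimator of \citet{St26} with block length $m/n$. With it, $\hat\Sigma_k$ is almost surely invertible.

Let $\mathcal{U}$ be the space of $\R^d$-valued functions on $J$ which are constant on each block. We identify sequences indexed by $k$ with step functions, and $e$ with a constant function. On $\mathcal U$ define the norms
\[
N^*(w):=\sup\{(w,u):u\in\mathcal U,\ N(u)\le1\},\qquad V(w):=h_j^{-1/2}\|\hat\Sigma^{1/2}w\|_4 .
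\]

\begin{definition}
Let $\hat w$ minimise $N^*(w-e)^2+V(w)^2$ over $w\in\mathcal U$, and denote the minimum by $\hat\rho_j^2$. Our estimator of order $j$ is
\[
\hat\theta_j:=\frac1K\sum_{k=1}^K\langle\hat w_k,n\Delta X_{m+1,k}\rangle .
\]
We further set $\hat\theta:=\hat\theta_{\hat\jmath}$, where $\hat\jmath$ is the smallest minimiser of $\hat\rho_j+v_{n,j}$ over $j\in\{0,\dots,d-1\}$.
\end{definition}

The criterion is strictly convex and coercive, so $\hat w$ is unique and depends continuously on $\hat\Sigma$. Apart from $t_0$ and $e$, the construction uses only $\beta$ and $\gamma$. We decompose
\begin{equation}\label{eq:decomp}
\hat\theta_j=(\hat w,b^n)+(\hat w,\xi),\qquad b^n_k:=n\int_{I_{m+1,k}}b(t)\dd t,\qquad \xi_k:=n\int_{I_{m+1,k}}\sigma(t)\dd W(t).
\end{equation}
The next two bounds hold whether or not $e\in E_j$.

\begin{proposition}[Upper bound for the bias]\label{prop:bias}
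We have $(\hat w,b^n)-\theta=\OP(\hat\rho_j+v_{n,j})$.
\end{proposition}

\begin{proposition}[Upper bound for the stochastic error]\label{prop:stoch}
We have $(\hat w,\xi)=\OP(\hat\rho_j)$.
\end{proposition}

Through the adapted drift, the weights $\hat w$ may depend on the noise $\xi$. Re-centring and perturbation together make this dependence negligible. Let $\tilde\Sigma_k$ be defined by \eqref{eq:Sigmahat} with $\int_{I_{ik}}\sigma\dd W$ in place of $\Delta X_{ik}$. The following lemmas are proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:TV}
Let $\Phi(\omega,S)\in[0,1]$ be measurable with respect to the product of $\F_1$ and the Borel sets of $(\R^{d\times d})^K$. Then $|\E[\Phi(\cdot,\hat\Sigma)]-\E[\Phi(\cdot,\tilde\Sigma)]|\lesssim n^{\gamma-\beta}$, uniformly in $\Phi$.
\end{lemma}

\begin{lemma}\label{lem:compare}
There are a tame family $(\chi_k)$ and random variables $\zeta_k$ with $\E[\zeta_k^2]\lesssim1$ such that
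\[
\avg_{I_{m+1,k}}\Sigma\preccurlyeq\zeta_k\tilde\Sigma_k,\qquad P(t)\preccurlyeq\eps^2\chi_k^2\,\tilde\Sigma_k^{-1}\quad\text{for all }t\in I_k .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:bias}]
By the definition of $N^*$,
\[
|(\hat w,b^n)-\theta|\le|(\hat w-e,b^n)|+\|\avg_Jb^n-b(t_0)\|\le\hat\rho_jN(b^n)+\|\avg_Jb^n-b(t_0)\| .
\]
If $I_k$ and $I_{k'}$ lie in the same cell of length $h_i$, then $\E[\|b^n_k-b^n_{k'}\|^2]\le L^2h_i^{2\beta}$. Jensen's inequality therefore gives $\E[N(b^n)]\le(j+2)L$. In the same way, $\E[\|\avg_Jb^n-b(t_0)\|]\le Lh_j^\beta\lesssim v_{n,j}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stoch}]
By Lemma~\ref{lem:TV}, we may compute $V$, $\hat w$ and $\hat\rho_j$ from $\tilde\Sigma$. They are then measurable with respect to $\mathcal G:=\F_0\vee\sigma(\tilde\Sigma)$. Given $\mathcal G$, the $\xi_k$ are independent and centred, with covariance matrices $n\avg_{I_{m+1,k}}\Sigma$. Since $n/K=(m+1)/h_j$, Lemma~\ref{lem:compare} and the Cauchy--Schwarz inequality yield
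\[
\E[(\hat w,\xi)^2\mid\mathcal G]\le\frac{m+1}{h_j}\avg_J\big(\zeta\,\|\tilde\Sigma^{1/2}\hat w\|^2\big)\le(m+1)\|\zeta\|_2V(\hat w)^2\le(m+1)\|\zeta\|_2\,\hat\rho_j^2 .
\]
As $\E[\|\zeta\|_2]\lesssim1$, the conditional Chebyshev inequality proves the claim.
\end{proof}

\subsection{Rates from the population version of the problem}\label{sec:pop}

It remains to bound $\hat\rho_j$. By duality, this leads to a question without sampling noise: how large can a smooth function $u$ be if its projection $Pu$ onto the moving kernel is small?

\begin{proposition}\label{prop:stab}
There is a tame family $(\Xi_n)$ such that, simultaneously for all $u\in\mathbb{L}^2(J;\R^d)$,
\[
|\avg_Ju|_{j,y_0}\le\Xi_n\,h_j^\beta\big(N(u)+h_0^{-\beta}\|Pu\|_{6/5}\big).
\]
\end{proposition}

\begin{proof}
Corollary~\ref{cor:onestep} provides a tame family $(\Lambda_I)$ with
\begin{equation}\label{eq:onestep}
|x|_{i,Y(t)}+|I|^\gamma|x|_{i+1,Y(t)}\le\Lambda_I\big(\avg_I|x|_{i,Y(\cdot)}+|I|^\beta\|x\|\big)
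\end{equation}
for all intervals $I$, $t\in I$, $x\in\R^d$ and $i\le j$. For $t\in J$ define
\[
f_i(t):=h_i^{-\beta}|u(t)|_{i,Y(t)},\qquad z(t):=\|u(t)\|+\sum_{i=0}^jh_i^{-\beta}\|u(t)-\A_iu(t)\| .
\]
Then $f_0=h_0^{-\beta}\|Pu\|$ and $\|z\|_2\le N(u)$.

Let $I$ be the cell of length $h_i$ containing $t$, and put $x:=\avg_Iu$ and $\Lambda_i(t):=\Lambda_I$. The derivatives of $\Pi$ are bounded, so $|u(s)-x|_{i+1,Y(s)}\lesssim h_i^\beta z(s)$ for $s\in I$. Moreover, $\|x\|\le\avg_Iz$. Hence \eqref{eq:onestep} gives
\begin{equation}\label{eq:cell}
|x|_{i,Y(t)}+h_i^\gamma|x|_{i+1,Y(t)}\lesssim\Lambda_i(t)\,h_i^\beta\,\A_i(f_i+z)(t).
\end{equation}
For $i<j$ we use the second term on the left, together with $h_i^{\beta-\gamma}\sim h_{i+1}^\beta$ and $h_i\le h_{i+1}$. This leads to the recursion
\[
f_{i+1}\lesssim z+\Lambda_i\,\A_i(f_i+z).
\]
If $j\ge1$, define exponents by $1/s_i=5/6+i/(6j)$, so that $s_0=6/5$ and $s_j=1$. The operator $\A_i$ contracts each of the norms $\|\cdot\|_s$, $s\ge1$. By H\"older's inequality,
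\[
\|f_{i+1}\|_{s_{i+1}}+\|z\|_2\lesssim\big(1+\|\Lambda_i\|_{6j}\big)\big(\|f_i\|_{s_i}+\|z\|_2\big),\qquad i<j .
\]
Finally, the first term of \eqref{eq:cell} with $i=j$ and $t=t_0$ shows that
\[
|\avg_Ju|_{j,y_0}\lesssim\Lambda_Jh_j^\beta(\|f_j\|_1+\|z\|_2).
\]
The assertion follows, also for $j=0$, with $\Xi_n:=C\Lambda_J\prod_{i<j}(1+\|\Lambda_i\|_{6j})$. This family is tame, because Jensen's inequality gives $\E[\|\Lambda_i\|_{6j}^\ell]\le\sup_I\E[\Lambda_I^\ell]$ for $\ell\ge6j$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\beta>\gamma$ and $e\in E_j$. Then
\[
\lim_{x\to\infty}\limsup_{n\to\infty}\sup_{b\in\mathcal B}\PP\big(|\hat\theta_j-\langle e,b(t_0)\rangle|>x\,v_{n,j}\big)=0 .
\]
If $j\le d-1$, the same holds for $\hat\theta$. In particular, at a regular point $y_0$ the estimator $\hat\theta$ attains the rate belonging to the depth of $e$ whenever this depth is finite.
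\end{theorem}

\begin{proof}
We first show that $\hat\rho_j=\OP(v_{n,j})$. By Lemma~\ref{lem:TV}, we may again replace $\hat\Sigma$ by $\tilde\Sigma$. The dual norm of $V$ on $\mathcal U$ is then $V^*(u)=h_j^{1/2}\|\tilde\Sigma^{-1/2}u\|_{4/3}$. Lemma~\ref{lem:compare}, H\"older's inequality with $5/6=1/12+3/4$, and \eqref{eq:scales} give
\[
h_0^{-\beta}\|Pu\|_{6/5}\le h_0^{-\beta}\eps\,\|\chi\|_{12}\,\|\tilde\Sigma^{-1/2}u\|_{4/3}\lesssim\|\chi\|_{12}V^*(u).
\]
In view of \eqref{eq:eEj} and Proposition~\ref{prop:stab}, there is a tame family $(\Xi_n')$ with
\[
|(e,u)|\le\Xi_n'v_{n,j}\max\{N(u),V^*(u)\}\qquad\text{for all }u\in\mathcal U .
\]
Equip $\mathcal U\times\mathcal U$ with the norm $\max\{N(u),V^*(u')\}$, and regard $u\mapsto(e,u)$ as a functional on the diagonal. The Hahn--Banach theorem extends it to the whole space without increasing its norm. Thus $e=w'+w$ with $N^*(w')+V(w)\le\Xi'_nv_{n,j}$. Inserting this $w$ into the criterion gives $\hat\rho_j\le\Xi_n'v_{n,j}$.

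By \eqref{eq:decomp} and Propositions~\ref{prop:bias} and~\ref{prop:stoch}, we have $\hat\theta_l-\theta=\OP(\hat\rho_l+v_{n,l})$ for every $l$. The case $l=j$ is the first claim. A union bound over $l\le d-1$ gives $\hat\theta-\theta=\OP(\hat\rho_{\hat\jmath}+v_{n,\hat\jmath})$. The second claim follows because $\hat\rho_{\hat\jmath}+v_{n,\hat\jmath}\le\hat\rho_j+v_{n,j}$, and the third follows from Remark~\ref{rem:flag}(b).
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item[(a)] The bound is uniform over all volatility models which share the constants in Assumptions~\ref{ass:kernel} and~\ref{ass:rough} and in \eqref{eq:eEj}. The proof allows $Y(t_0)$ to be random, provided that \eqref{eq:eEj} holds almost surely with a fixed constant.
\item[(b)] The randomisation can be removed by taking the median of the estimator over $(G_{ik})$ for given data. This at most doubles the error probabilities.
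\end{enumerate}
\end{remark}

\subsection{Optimality of the rates}\label{sec:low}

One might suspect that the exponent $q^j$ is an artefact of the recursion above. The next proposition shows that it is not. Its proof, in Appendix~\ref{app:B}, corrects a bump function $j$ times on ever finer scales.

\begin{proposition}[A least favourable drift]\label{prop:hide}
Let $\beta>\gamma$, let $y_0$ be regular, and let $a\perp E_{j-1}$ be a unit vector. For every sufficiently small $H>0$ there is a process $u$, determined by $Y$ and vanishing outside $J_H:=[t_0-H,t_0+H]$, such that
\begin{enumerate}
\item[(i)] $[u]_\beta\le C$;
\item[(ii)] the family $H^{-\beta q^j}\|P(t)u(t)\|$, indexed by $t$ and $H$, is tame;
\item[(iii)] $H^{-\beta}u(t_0)\to a$ in probability as $H\to0$.
\end{enumerate}
\end{proposition}

For the lower bound, the motion of the kernel within one sampling interval should produce noise in all of its directions. We therefore require that every kernel vector moves to first order:
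\begin{equation}\label{eq:ND}
x\in E_0\ \text{ and }\ \partial_\nu\Pi(y_0)x=0\ \text{ for }\nu=1,\dots,p\qquad\Longrightarrow\qquad x=0 .
\end{equation}
In the next two theorems, the infimum runs over all estimators which may use $\F_0$, and hence $\Sigma$ and $Y$, in addition to the data.

\begin{theorem}\label{thm:lower}
Let $\beta>\gamma$, let $y_0$ be regular, and assume \eqref{eq:ND}. If $e\notin E_{j-1}$, then there is $c>0$ with
\[
\liminf_{n\to\infty}\inf_{\check\theta}\sup_{b\in\mathcal B}\PP\big(|\check\theta-\langle e,b(t_0)\rangle|\ge c\,v_{n,j}\big)\ge\frac13 .
\]
Thus $v_{n,j}$ is the minimax rate in every direction of depth $j$.
\end{theorem}

\begin{proof}
Choose a unit vector $a\perp E_{j-1}$ with $\langle e,a\rangle>0$, and take $u$ from Proposition~\ref{prop:hide} with $H=H_{n,j}$. We compare the drifts $0$ and $\kappa u$. By (i), we have $\|u\|\lesssim H^\beta$, and both drifts lie in $\mathcal B$ for a small constant $\kappa>0$.

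By (iii) and Lemma~\ref{lem:noise}, there are events $\Omega_n\in\F_0$ with $\PP(\Omega_n)\to1$ and a tame family $(\Lambda_I)$ with the following properties. On $\Omega_n$ we have $\langle e,\kappa u(t_0)\rangle\ge2c\,v_{n,j}$, where $c:=\kappa\langle e,a\rangle/4$. Moreover, for every sampling interval $I$ and $t\in I\cap J_H$,
\[
(\avg_I\Sigma)^{-1}\preccurlyeq\Lambda_I^2\big(\Id+\eps^{-2}P(t)\big).
\]
Given $\F_0$, the increments are independent and Gaussian under both drifts, with the same covariance matrices. By Jensen's inequality, on $\Omega_n$ the conditional Kullback--Leibler divergence satisfies
\[
\mathrm{KL}=\frac{\kappa^2}{2n}\sum_I(\avg_Iu)^\top(\avg_I\Sigma)^{-1}(\avg_Iu)\le\frac{\kappa^2}2\sum_I\Lambda_I^2\int_{I\cap J_H}\big(\|u\|^2+\eps^{-2}\|Pu\|^2\big)\dd t,
\]
where $I$ runs over the sampling intervals meeting $J_H$. Since $H^{2\beta q^j+1}=\eps^2$, property (ii) gives
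\[
\E[\mathrm{KL}\,\mathbf 1_{\Omega_n}]\lesssim\kappa^2H\big(H^{2\beta}+\eps^{-2}H^{2\beta q^j}\big)\lesssim\kappa^2 .
\]
On $\Omega_n$, no number is at distance less than $c\,v_{n,j}$ from both targets. By Pinsker's inequality, applied conditionally on $\F_0$, the two error probabilities of any $\check\theta$ add up to at least
\[
\E\big[\mathbf 1_{\Omega_n}\big(1-(\mathrm{KL}/2)^{1/2}\big)\big]\ge\PP(\Omega_n)-C\kappa .
\]
This exceeds $2/3$ for small $\kappa$ and large $n$.
\end{proof}

\begin{remark}
If $r=d-1$, condition \eqref{eq:ND} just says that $E_1\ne E_0$. Some condition of this kind is needed. If the kernel is constant and $e\in E_0$, then $\langle e,X\rangle$ has no martingale part, and a single increment estimates $\theta$ with an error of order $n^{-\beta}$. We do not determine the optimal rates when \eqref{eq:ND} fails.
\end{remark}

\begin{theorem}\label{thm:impossible}
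Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\beta\le\gamma$ and $e\notin\ker\Sigma(t_0)$;
\item[(b)] $y_0$ is regular and $e$ has infinite depth.
\end{enumerate}
Then there is $c>0$ with $\inf_{\check\theta}\sup_{b\in\mathcal B}\PP(|\check\theta-\langle e,b(t_0)\rangle|\ge c)\ge1/3$, even if the whole path of $X$ is observed.
\end{theorem}

\begin{proof}
In case (a), put $u(t):=(\Id-P(t))e$. Then $\langle e,u(t_0)\rangle$ is a positive constant, and $\E[\|u(t)-u(s)\|^4]^{1/4}\lesssim|t-s|^\gamma\le|t-s|^\beta$.

In case (b), Remark~\ref{rem:flag}(b) and Lemma~\ref{lem:flag} show that $\bigcup_jE_j(y)$ is a fixed subspace for all $y$ in a ball $B$ around $y_0$. Choose a unit vector $a$ orthogonal to it with $\langle e,a\rangle>0$. Fix $H$ so small that $Y(J_H)\subseteq B$ with probability at least $5/6$. On this event put $u(t):=(H^\beta-|t-t_0|^\beta)_+\,a$, and otherwise put $u:=0$.

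In both cases, $u$ is $\F_0$-measurable, $\|u\|\le1$, $Pu=0$, and $\kappa u\in\mathcal B$ for small $\kappa$. Hence $u=\sigma\vartheta$ with $\vartheta:=\sigma^\top\Sigma^+u$, where $\Sigma^+$ is the pseudo-inverse, and $\|\vartheta\|^2\le1/\underline\lambda$. By the Cameron--Martin theorem, the conditional laws of $X$ under the drifts $0$ and $\kappa u$ have Kullback--Leibler divergence at most $\kappa^2/(2\underline\lambda)$. We conclude as in the proof of Theorem~\ref{thm:lower}.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[Rough paths]\label{ex:paths}
For a sufficiently large integer $\lambda$, the Weierstrass function $Y(t)=\sum_{k\ge1}\lambda^{-\gamma k}\sin(\lambda^kt)$ satisfies $\osc_IY\sim|I|^\gamma$; see \citet[Example~11.3]{Fa03}. With $\Sigma=\Id-\Pi(Y)$, we obtain a deterministic covariance function in the null hypothesis $\mathcal H_0^{\mathrm{gap}}$ of \citet{St26}.

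Next, let $Y(t)=y_0+B^\gamma(t)-B^\gamma(t_0)$, where $B^\gamma$ consists of $p$ independent fractional Brownian motions with Hurst index $\gamma$. By scaling and stationarity of increments, Assumption~\ref{ass:rough} only has to be checked for $I=[0,1]$. The variable $\uo_I$ has Gaussian tails. For $g\in\N$, let $U_1,\dots,U_{gp}$ be the increments of $Y$ over an equidistant partition. Then $gp\,\lo_I^2\ge\lambda_{\min}(\sum_lU_l^{\otimes2})$. The joint law of the $U_l$ is non-degenerate, so its density is bounded by a multiple of an i.i.d.\ Gaussian density. Lemma~\ref{lem:smin} gives $\PP(\lo_I\le x)\le C_gx^g$, and $g$ is arbitrary.
\end{example}

\begin{example}[A freely moving kernel]
Let $r\ge1$ and $p=r(d-r)$, and suppose that near $y_0$ the map $\Pi$ is a local parametrisation of the manifold of all orthogonal projections of rank $d-r$. The restrictions of the matrices $\partial_\nu\Pi(y_0)$ to $E_0$ then span all linear maps $E_0\to E_0^\perp$. Hence $E_1=\R^d$, the point $y_0$ is regular, and \eqref{eq:ND} holds. The vector $b(t_0)$ can be estimated consistently, uniformly over $\mathcal B$, if and only if $\beta>\gamma$. Its minimax rate is then
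\[
v_{n,1}=n^{-2\beta\gamma(\beta-\gamma)/(2\beta^2+\beta-\gamma)} .
\]
A single missing Brownian factor suffices for this, however large $d$ is.
\end{example}

\begin{example}[All depths occur]
Let $p=1$, $y_0=0$ and $d\ge2$, and let $\Pi(y)$ project onto the span of $(1,y,\dots,y^{d-1})^\top$. Every point is regular, \eqref{eq:ND} holds, and $E_j$ is spanned by the first $j+1$ coordinate vectors. If $Y$ is a Brownian motion pinned at $t_0$ and $\beta=1$, the minimax rate for the coordinate $b_{j+1}(t_0)$ is
\[
n^{-1/(2^{j+1}+1)},\qquad j=0,\dots,d-1 .
\]
Here Proposition~\ref{prop:hide} is a statement about Wiener polynomials. It yields coefficients with bounded Lipschitz constants such that $u_d(t_0)$ is of order $H$, while $\sum_{i=0}^{d-1}u_{i+1}(t)Y(t)^i$ is of order $H^{2^{d-1}}$ in every moment, uniformly in $t$.
\end{example}

\begin{example}[Prices of traded assets]
If $X$ is a vector of discounted prices, absence of arbitrage requires $b(t)\in\ran\Sigma(t)$, that is, $Pb=0$ almost everywhere; see \citet{DeSc95}. Let $\beta>\gamma$. Since $\E[N(b)]\lesssim1$, applying Proposition~\ref{prop:stab} to $u=b$ and letting $n\to\infty$ shows that $b(t_0)\perp E_j$ almost surely, for every $j$. For traded assets, a non-zero $\theta$ in a direction of finite depth therefore indicates an arbitrage, even if $e$ lies in the range of $\Sigma(t_0)$.
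\end{example}

\begin{appendices}

\section{Proofs of Subsection~\ref{sec:est}}\label{app:A}

Let $t_k$ denote the left endpoint of $I_k$, $k=1,\dots,K$. We use the matrices
\begin{equation}\label{eq:Gamma}
\Gamma(t):=\Id-P(t)+\eps^2\Id,\qquad\text{which satisfy}\qquad\eps^{-2}P(t)\preccurlyeq\Gamma(t)^{-1}\preccurlyeq\Id+\eps^{-2}P(t).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:TV}}
Because of the re-centring, $\hat\Sigma_k$ does not change if $n^{-1/2}b(t_k)$ is subtracted from all $Z_{ik}$. Hence $\hat\Sigma$ arises from $\tilde\Sigma$ on replacing $G_{ik}$ by $G_{ik}+\mu_{ik}$, where
\[
\mu_{ik}:=\eps^{-1}\sqrt n\int_{I_{ik}}\big(b(t)-b(t_k)\big)\dd t .
\]
The array $\mu$ is $\F_1$-measurable, and $G$ is independent of $\F_1$. Given $\F_1$, the total variation distance between the laws of $G+\mu$ and $G$ is at most $\frac12(\sum_{i,k}\|\mu_{ik}\|^2)^{1/2}$. There are at most $n$ pairs $(i,k)$, so Assumption~\ref{ass:drift} gives
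\[
\sum_{i,k}\E[\|\mu_{ik}\|^2]\le n\cdot\eps^{-2}n\cdot n^{-2}L^2\tau^{2\beta}\lesssim n^{2(\gamma-\beta)} .
\]
The claim follows by taking expectations. \qed

\subsection{Proof of Lemma~\ref{lem:compare}}
Put $T_k:=1+\uo_{I_k}$ and $\Gamma_k:=\Gamma(t_k)$. For $s,t\in I_k$ we have $\|P(s)-P(t)\|\lesssim\eps T_k$, and therefore
\[
\|(\Id-P(s))x\|^2\le2\|(\Id-P(t))x\|^2+C\eps^2T_k^2\|x\|^2 .
\]
This shows that
\begin{equation}\label{eq:doubling}
\Gamma(s)\preccurlyeq CT_k^2\,\Gamma(t),\qquad s,t\in I_k .
\end{equation}
Given $\F_0$, the vectors $U_i:=\Gamma_k^{-1/2}(\sqrt n\int_{I_{ik}}\sigma\dd W+\eps G_{ik})$, $i\le m$, are independent, centred and Gaussian. By Assumption~\ref{ass:kernel} and \eqref{eq:doubling}, their covariance matrices lie between $cT_k^{-2}\Id$ and $CT_k^2\Id$. The matrix $S_k:=\Gamma_k^{-1/2}\tilde\Sigma_k\Gamma_k^{-1/2}$ is their empirical covariance matrix, so
\[
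\frac1{2m}\sum_{l=1}^{5d}(U_{2l}-U_{2l-1})^{\otimes2}\preccurlyeq S_k\preccurlyeq\frac1m\sum_{i=1}^mU_i^{\otimes2}.
\]
The upper bound shows that $(\|S_k\|)$ is tame. The lower bound and Lemma~\ref{lem:smin} with $g=5$ give $\PP(T_k^2\lambda_{\min}(S_k)\le x\mid\F_0)\lesssim x^{5/2}$, whence $\E[\|S_k^{-1}\|^2\mid\F_0]\lesssim T_k^4$. By \eqref{eq:Gamma} and \eqref{eq:doubling}, for $t\in I_k$,
\begin{align*}
\avg_{I_{m+1,k}}\Sigma&\preccurlyeq CT_k^2\,\Gamma_k\preccurlyeq CT_k^2\|S_k^{-1}\|\,\tilde\Sigma_k,\\
\eps^{-2}P(t)&\preccurlyeq CT_k^2\,\Gamma_k^{-1}\preccurlyeq CT_k^2\|S_k\|\,\tilde\Sigma_k^{-1}.
\end{align*}
We take $\zeta_k:=CT_k^2\|S_k^{-1}\|$ and $\chi_k^2:=CT_k^2\|S_k\|$. \qed

\section{Auxiliary results for the proof of Theorem~\ref{thm:lower}}\label{app:B}

Let $R_i(y)$ denote the orthogonal projection onto $E_i(y)$.

\begin{lemma}\label{lem:flag}
Suppose that $\dim E_i(\cdot)$ is constant on an open ball. Then $R_i$ is smooth there, and
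\begin{equation}\label{eq:flag}
\partial^\alpha R_i=R_{i+|\alpha|}\,\partial^\alpha R_i=(\partial^\alpha R_i)\,R_{i+|\alpha|}.
\end{equation}
If in addition $E_{i+1}(\cdot)=E_i(\cdot)$ on the ball, then all $E_l(y)$ with $l\ge i$ and $y$ in the ball coincide.
\end{lemma}

\begin{proof}
Locally, a fixed selection of columns of the matrices $\partial^{\alpha'}\Pi$, $|\alpha'|\le i$, is a basis of $E_i(\cdot)$. Hence $R_i$ is smooth, and its columns are linear combinations of these columns with smooth coefficients. By the Leibniz rule, the columns of $\partial^\alpha R_i$ lie in $E_{i+|\alpha|}(\cdot)$. This is the first identity, and the second is its transpose.

If $R_{i+1}=R_i$, then differentiating $R_i=R_i^2$ and using \eqref{eq:flag} gives $\partial_\nu R_i=2\partial_\nu R_i$. So $R_i$ is constant. Differentiating $\Pi=R_i\Pi$ now shows that $E_l(y)\subseteq\ran R_i$ for all $l$.
\end{proof}

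\begin{lemma}\label{lem:noise}
Assume \eqref{eq:ND} and let $H=H_n\to0$. There are a tame family $(\Lambda_I)$ and events in $\F_0$, of probability tending to one, on which the following holds. For every sampling interval $I$ and every $t\in I\cap J_H$, the matrix $\avg_I\Sigma$ is invertible and $(\avg_I\Sigma)^{-1}\preccurlyeq\Lambda_I^2(\Id+\eps^{-2}P(t))$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:poly} to the first-order Taylor polynomials at $0$ of the coordinates of $y\mapsto(\Id-\Pi(Y(t)+\eps y))x$. Along the path, the remainders are at most $C\eps^2\uo_I^2\|x\|$. This yields a tame, $\F_0$-measurable family $(\Lambda'_I)$ such that, for all $t\in I$ and $x\in\R^d$,
\begin{equation}\label{eq:noise}
\|(\Id-P(t))x\|+\eps\sum_\nu\|\partial_\nu\Pi(Y(t))x\|\le\Lambda'_I\big(\avg_I\|(\Id-P)x\|+\eps^2\|x\|\big).
\end{equation}
By \eqref{eq:ND} and compactness, $\|(\Id-\Pi(y))x\|+\sum_\nu\|\partial_\nu\Pi(y)x\|\ge c\|x\|$ for all $x$ and all $y$ in a ball $B$ around $y_0$. If $Y(t)\in B$, the left-hand side of \eqref{eq:noise} is therefore at least $c_1(\|(\Id-P(t))x\|+\eps\|x\|)$ for some $c_1>0$.

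Consider the event on which $Y(J_H)\subseteq B$ and $\eps\Lambda'_I\le c_1/2$ for all $n$ sampling intervals. Its probability tends to one, by continuity of $Y$ and Markov's inequality for a moment of order greater than $1/\gamma$. On this event the last term of \eqref{eq:noise} can be absorbed into the left-hand side. Squaring gives
\[
x^\top\Gamma(t)x\lesssim(\Lambda_I')^2\avg_I\|(\Id-P)x\|^2\lesssim(\Lambda'_I)^2\,x^\top(\avg_I\Sigma)x .
\]
It remains to invert this inequality and to use \eqref{eq:Gamma}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hide}}
We start from the bump
\[
u_j(t):=(H^\beta-|t-t_0|^\beta)_+\,a,
\]
which satisfies $[u_j]_\beta\le1$. For $j=0$ it has all the required properties, so let $j\ge1$.

Choose a closed ball $B$ around $y_0$ such that $R_0,\dots,R_{j-1}$ have constant rank on a neighbourhood of $B$. In this proof we redefine $R_j:=\Id$. The event $\{Y(J_H)\subseteq B\}$ has probability tending to one. We work on this event and set all variables to zero on its complement. Put
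\[
\eta_i:=H^{\beta q^{j-i}},\qquad i=0,\dots,j .
\]
By downward induction on $i$, we construct processes $u_i$ on $J_H$ with the following properties, where tameness refers to the indices $t\in J_H$ and $H$:
\begin{enumerate}
\item[(1)] $[u_i]_\beta\le C$, and $u_i$ vanishes at both endpoints of $J_H$;
\item[(2)] $\eta_l^{-1}\|R_l(Y(t))u_i(t)\|$ is tame for $l=i,\dots,j$;
\item[(3)] $\eta_{j-1}^{-1}\|u_i(t_0)-H^\beta a\|$ is tame.
\end{enumerate}
These hold for $i=j$. Since $R_0=\Pi$ and $\eta_{j-1}=o(H^\beta)$, the extension of $u_0$ by zero will prove the proposition.

\medskip\noindent\underline{The correction.}
Let $i<j$, and suppose that $u_{i+1}$ has been constructed with $[u_{i+1}]_\beta\le C_0$. We would like to subtract $F(t):=R_i(Y(t))u_{i+1}(t)$ from it, but $F$ is too rough. Instead we use the envelope of \citet{Mc34}, defined coordinate-wise by
\[
\tilde F_\nu(t):=\inf_{s\in J_H}\big\{F_\nu(s)+(C_0+1)|s-t|^\beta\big\},\qquad\nu=1,\dots,d,
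\]
and set $u_i:=u_{i+1}-\tilde F$. Each $\tilde F_\nu$ is an infimum of functions with H\"older seminorm at most $C_0+1$, so $[u_i]_\beta\le C$.

\medskip\noindent\underline{The error of the envelope.}
Write
\[
F(s)-F(t)=R_i(Y(s))\big(u_{i+1}(s)-u_{i+1}(t)\big)+\big(R_i(Y(s))-R_i(Y(t))\big)u_{i+1}(t),
\]
and expand $R_i$ around $Y(t)$ to order $j-i-1$. The Taylor terms are bounded by means of \eqref{eq:flag}. The remainder is bounded by the term $l=j-i$ in the next display, because $R_j=\Id$. We obtain
\[
\|F(s)-F(t)\|\le C_0|s-t|^\beta+D(s,t),\qquad D(s,t):=C\sum_{l=1}^{j-i}\|R_{i+l}(Y(t))u_{i+1}(t)\|\,\|Y(s)-Y(t)\|^l .
\]
Consequently,
\begin{equation}\label{eq:env}
0\le F_\nu(t)-\tilde F_\nu(t)\le\sup_{s\in J_H}\big\{D(s,t)-|s-t|^\beta\big\}.
\end{equation}
If $u_{i+1}(t)=0$, then $D(\cdot,t)=0$, and so $\tilde F(t)=F(t)=0$. This completes the proof of (1).

To bound \eqref{eq:env} in general, put $h:=\eta_i^{1/\beta}$, $\delta:=\beta q^{-j}$ and $x:=\max\{1,|s-t|/h\}$. Splitting the range of $x$ dyadically gives
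\[
\|Y(s)-Y(t)\|\le T_t\,(hx)^\gamma x^{\delta/(2j)},\qquad T_t:=C\sum_{k\ge0}2^{-k\delta/(2j)}\,\uo_{[t-2^kh,\,t+2^kh]\cap[0,1]} .
\]
The family $(T_t)$ is tame by Minkowski's inequality. Bernoulli's inequality yields $q^{-l}=(1-\gamma/\beta)^l\ge1-l\gamma/\beta$, that is, $l\gamma\ge\beta-\beta q^{-l}$. Since $\eta_{i+l}=h^{\beta q^{-l}}$ and $hx\le1$, it follows that
\[
\eta_{i+l}(hx)^{l\gamma}\le h^{\beta q^{-l}}(hx)^{\beta-\beta q^{-l}}\le\eta_i\,x^{\beta-\delta},\qquad 1\le l\le j-i .
\]
Together with property (2) of $u_{i+1}$, this shows that $D(s,t)\le T'_t\,\eta_i\,x^{\beta-\delta/2}$ for all $s$, with a tame family $(T_t')$. On the other hand, $|s-t|^\beta\ge\eta_i(x^\beta-1)$. The right-hand side of \eqref{eq:env} is thus at most
\[
\eta_i\sup_{x\ge1}\big\{T_t'x^{\beta-\delta/2}-x^\beta+1\big\}\le\eta_i\big(1+(T'_t)^{2\beta/\delta}\big),
\]
as one sees by distinguishing the cases $x^{\delta/2}\ge T'_t$ and $x^{\delta/2}<T_t'$. Hence
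\begin{equation}\label{eq:tameerr}
\eta_i^{-1}\|F(t)-\tilde F(t)\|\quad\text{is tame.}
\end{equation}

\noindent\underline{Conclusion of the induction.}
With all projections evaluated at $Y(t)$, we have
\[
u_i=(\Id-R_i)u_{i+1}+(F-\tilde F).
\]
This gives $\|R_iu_i\|\le\|F-\tilde F\|$. For $l>i$, the projections $R_l$ and $R_i$ commute, so $\|R_lu_i\|\le\|R_lu_{i+1}\|+\|F-\tilde F\|$. As $\eta_i\le\eta_l$, property (2) follows from \eqref{eq:tameerr}. Finally, $R_i(y_0)a=0$ implies
\[
u_i(t_0)-H^\beta a=(\Id-R_i(y_0))\big(u_{i+1}(t_0)-H^\beta a\big)+F(t_0)-\tilde F(t_0).
\]
Since $\eta_i\le\eta_{j-1}$, this proves (3). \qed

\section{Useful inequalities}

The first lemma passes from linear functions to polynomials of any degree. The corresponding passage for Markov's inequality on closed sets is classical, see \citet[Chapter~II]{JW84}. For a real polynomial $Q$ on $\R^p$, let $|Q|_\infty$ be the largest modulus of its coefficients.

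\begin{lemma}\label{lem:poly}
For every $M\in\N$ there is a tame, $\F_0$-measurable family $(\Lambda_I)$ such that
\[
|Q|_\infty\le\Lambda_I\avg_I\big|Q\big(|I|^{-\gamma}(Y(\cdot)-Y(t))\big)\big|
\]
for all intervals $I\subseteq[0,1]$, all $t\in I$ and all polynomials $Q$ of degree at most $M$.
\end{lemma}

\begin{proof}
Let $\mathcal D_l$ be the partition of $I$ into $2^l$ equal intervals, and put
\[
T:=1+\sum_{l\ge0}2^{-l\gamma/5}\max_{I'\in\mathcal D_l}\big(\uo_{I'}+\lo_{I'}^{-1}\big).
\]
The $\mathbb L^\ell(\PP)$-norm of the maximum is at most $C_\ell2^{l/\ell}$. Taking $\ell>5/\gamma$ shows that $T$ is tame as a family in $I$.

Let $y$ be the path $|I|^{-\gamma}(Y(\cdot)-Y(t))$ on $I$, reparametrised affinely over $[0,1]$. It has a zero, and $\|y\|\le T$. An interval $I'\subseteq[0,1]$ of length $\delta$ contains a dyadic interval of length at least $\delta/4$, and it is covered by at most two adjacent dyadic intervals of length at most $2\delta$. Hence
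\begin{equation}\label{eq:twosided}
\osc_{I'}y\le CT\delta^{4\gamma/5},\qquad\osc_{I'}\langle z,y\rangle\ge cT^{-1}\|z\|\delta^{6\gamma/5}\quad\text{for all }z\in\R^p .
\end{equation}

We show by induction on the degree that $|Q|_\infty=1$ implies $\max|Q(y)|\ge cT^{-C}$. If the constant coefficient has modulus one, we evaluate at the zero of $y$. Otherwise $|\partial_\nu Q|_\infty\ge1$ for some $\nu$, and the induction hypothesis provides a point $s$ with $\|\nabla Q(y(s))\|\ge c_1T^{-C_1}$. Let $I'\ni s$ have length $\delta$. Taylor's formula and \eqref{eq:twosided} give
\[
2\max|Q(y)|\ge\osc_{I'}Q(y)\ge cT^{-C_1-1}\delta^{6\gamma/5}-CT^M\delta^{8\gamma/5}.
\]
For $\delta=c_2T^{-C_2}$ with suitable constants, the second term is at most half of the first. This completes the induction.

By \eqref{eq:twosided}, the function $Q(y)$ is $(4\gamma/5)$-H\"older with constant $CT^M$. Its modulus therefore stays above half of the lower bound just obtained on an interval of length at least $cT^{-C}$. The lemma follows with $\Lambda_I:=CT^C$.
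\end{proof}

\begin{cor}\label{cor:onestep}
For every $j\in\N_0$ there is a tame family $(\Lambda_I)$ for which \eqref{eq:onestep} holds.
\end{cor}

\begin{proof}
Let $F$ be a coordinate of $\partial^\alpha\Pi(\cdot)x$ with $|\alpha|\le i$. Let $Q$ be the Taylor polynomial at $0$, of degree $M:=\lceil1/\gamma\rceil$, of $y\mapsto F(Y(t)+|I|^\gamma y)$. Its constant and linear coefficients are $F(Y(t))$ and $|I|^\gamma\partial_\nu F(Y(t))$. For $s\in I$,
\[
\big|F(Y(s))-Q\big(|I|^{-\gamma}(Y(s)-Y(t))\big)\big|\lesssim\|x\|\big(|I|^\gamma\uo_I\big)^{M+1}\le\|x\|\,|I|^\beta\,\uo_I^{M+1}.
\]
We apply Lemma~\ref{lem:poly}, sum over the coordinates and over $\alpha$, and absorb the factor $C(1+\uo_I^{M+1})$ into $\Lambda_I$.
\end{proof}

The last lemma is a standard bound from random matrix theory.

\begin{lemma}\label{lem:smin}
Let $g\in\N$, and let $U_1,\dots,U_{gd}$ be independent Gaussian vectors in $\R^d$ with covariance matrices $\succcurlyeq\Id$. Then
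\[
\PP\bigg(\lambda_{\min}\bigg(\sum_{l=1}^{gd}U_l^{\otimes2}\bigg)\le x^2\bigg)\le(d^{3/2}x)^g,\qquad x>0 .
\]
\end{lemma}

\begin{proof}
The event implies the corresponding event for each of $g$ disjoint groups of $d$ vectors, so it suffices to treat $g=1$. Let $\delta_l$ be the distance of $U_l$ from the span of the other vectors. The rows of the inverse of the matrix $(U_1,\dots,U_d)$ have norms $\delta_l^{-1}$, whence $\lambda_{\min}^{-1}\le\sum_l\delta_l^{-2}$. On the event in question, some $\delta_l$ is thus at most $\sqrt d\,x$. Given the other vectors, $\delta_l$ is the modulus of a Gaussian variable with variance at least one. Hence $\PP(\delta_l\le\sqrt d\,x)\le\sqrt d\,x$, and a union bound finishes the proof.
\end{proof}

\end{appendices}

\end{document}
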